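# Worst-Case Spectra for Product-of-Experts Change Point Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

The change point detector ADAGA (Caldarelli et al., 2022) compares a positive Gaussian quadratic form with two thresholds, computed from the trace, Frobenius norm and operator norm of a matrix. We determine how far these thresholds can be improved, for fixed covariance matrices. Our main result is that Satterthwaite's two-moment χ² approximation is a rigorous upper bound on the distribution function of every positive Gaussian quadratic form, at all points at least one standard deviation below the mean. The same therefore holds for the normal approximation, with no constant factor. We identify the worst spectrum for each trace and Frobenius norm, and show that one standard deviation is the smallest margin that works. For the upper tail, we prove a companion bound beyond an explicit point. In these ranges, the resulting thresholds cannot be improved from the summaries they use when their degrees of freedom are integers. In particular, ADAGA's type I threshold at the nominal level 0.6 has a worst-case error of about 0.076.

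## 1. Introduction

Hypothesis tests make it possible to detect change points (CPs) in a Gaussian process (GP) with controlled error rates (Keshavarz et al., 2018; Han et al., 2019). ADAGA (Caldarelli et al., 2022) tests the most recent observations against a *product of experts* (PoE). The null density cancels from this likelihood ratio and leaves a positive quadratic form. A false alarm is a deviation in the *lower* tail of that form, and a missed CP is a deviation in its upper tail.

The authors bound both tails by subexponential inequalities, and run the test only when the two thresholds are compatible. Loose thresholds can therefore switch the detector off. With their subwindow of 15 points, this happens for every pair of covariances once the error level is at most 0.15.

There are two standard ways to do better. The first uses sharper exponential inequalities, such as those of Laurent & Massart (2000) or the recent sharp Hanson–Wright inequality (arXiv:2612.51047). These are rigorous but do not give exact quantiles. The second replaces the form by a scaled χ² variable with the same mean and variance (Satterthwaite, 1946; Box, 1954). This is normally treated as an approximation, with no guarantee attached.

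Exact comparisons are known under other constraints. Bock et al. (1987), Székely & Bakirov (2003) and Roosta-Khorasani & Székely (2015) compare forms with a fixed trace. Closest to our work is Hallman (2024), who fixes either the trace or the Frobenius norm and bounds the operator norm. In the Frobenius case, he finds the extremal spectrum that appears in our Theorem 3.3. He defines the region in which it is extremal implicitly, through inflection points, and conjectures an explicit one.

Huang et al. (2026) obtain sharp mean–variance bounds on the lower tail of general convex functions of a Gaussian vector. In that larger class the normal tail is not a valid bound: $(Z+1)_+$ has an atom of mass 0.159 located 1.25 standard deviations below its mean.

ADAGA computes both the trace and the Frobenius norm, and its false alarms lie in the lower tail. This suggests fixing the two summaries together. We are not aware of an earlier solution to that extremal problem.

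**Contributions** We

- find the worst lower tail for a given trace and Frobenius norm, from one standard deviation below the mean onwards, and bound it by Satterthwaite's approximation (Theorem 3.1, our main result);
- prove that Hallman's spectrum is extremal for the upper tail of semidefinite forms in an explicit region (Theorem 3.3);
- derive thresholds for the PoE test and, for proportional covariances and small error levels, the shortest subwindow that any test can use (Proposition 3.5).

## 2. Background: The Product-of-Experts Test

**The Statistic** Let $\mathbf y\in\mathbb R^n$ hold the observations in the subwindow. Under $H_0$, it is centered Gaussian with covariance $\mathbf V_0$. Under $H_1$, its covariance is $(\mathbf V_0^{-1}+\mathbf V_{new}^{-1})^{-1}$. The likelihood ratio is a decreasing function of $Q=\mathbf y^T\mathbf V_{new}^{-1}\mathbf y$, so a CP is declared when $Q$ is at most some threshold.

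For a nonzero *spectrum* $\boldsymbol\lambda\in[0,\infty)^n$, let
$$Q_{\boldsymbol\lambda}=\sum_i\lambda_iZ_i^2,$$
with independent standard normal $Z_i$. Under $H_0$, $Q$ has the law of $Q_{\boldsymbol\lambda}$, where the $\lambda_i$ are the eigenvalues of $\mathbf V_0\mathbf V_{new}^{-1}$. Under $H_1$, the spectrum is $\lambda_i'=\lambda_i/(1+\lambda_i)$. We allow zero eigenvalues, which are limits of the positive definite case.

**Spectral Summaries** We write
$$s_1=\sum_i\lambda_i,\qquad s_2=\sum_i\lambda_i^2,\qquad m=\max_i\lambda_i,\qquad \nu=\frac{s_1^2}{s_2},\qquad \rho=\frac{s_2}{m^2}.$$
Thus $Q_{\boldsymbol\lambda}$ has mean $\mu=s_1$ and variance $\sigma^2=2s_2$, and $\nu,\rho\in[1,n]$. Primes denote the same quantities for $\boldsymbol\lambda'$.

For real $\nu>0$, $\chi^2_\nu$ is twice a gamma variable of shape $\nu/2$, and $\chi^2_\nu(\delta)$ is its $\delta$-quantile. The standard normal distribution function and density are $\Phi$ and $\varphi$.

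**ADAGA's Thresholds** Let $\delta\in(0,1)$ and $L=\ln(1/\delta)$. Expressed in terms of $Q$, Theorems 3.3 and 3.4 of Caldarelli et al. (2022) give
$$c_I=s_1-\max\{\sqrt{8Ls_2},\,8Lm\},\qquad c_{II}=s_1'+\max\{\sqrt{8Ls_2'},\,8Lm'\}.$$
These satisfy $\mathbb P[Q\le c_I\mid H_0]\le\delta$ and $\mathbb P[Q>c_{II}\mid H_1]\le\delta$. The test is run only if $c_{II}\le c_I$, in which case we call the thresholds *compatible*.

**Scope** As in the proofs of those two theorems, the covariance matrices are fixed. They may be learned from independent data. Our results do not cover fitting them to the same $\mathbf y$ that is tested, as the ADAGA algorithm does.

## 3. Optimal Thresholds

This section states our results. The proofs are in Appendices A–E.

### 3.1. Type I Errors

Let $k=\lfloor\nu\rfloor$, and let $\beta\in[0,1)$ be the unique solution of $(k+\beta)^2=\nu(k+\beta^2)$. The spectrum
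$$\boldsymbol\lambda^\flat=\frac{s_1}{k+\beta}\,(\underbrace{1,\dots,1}_{k},\beta)$$
has the same $s_1$ and $s_2$ as $\boldsymbol\lambda$, and at most $n$ nonzero entries.

**Theorem 3.1.** *For every spectrum and every $z\ge1$,*
$$\mathbb P[Q_{\boldsymbol\lambda}\le\mu-z\sigma]\ \le\ \mathbb P[Q_{\boldsymbol\lambda^\flat}\le\mu-z\sigma]\ \le\ \mathbb P\big[\chi^2_\nu\le\nu-z\sqrt{2\nu}\big]\ \le\ \Phi(-z).$$
*The third quantity is nondecreasing in $\nu$, and equals the second when $\nu$ is an integer. For each $z\in[0,1)$, there is a spectrum for which the first quantity exceeds both the third and the fourth.*

The third quantity is exactly Satterthwaite's approximation. For comparison, Laurent & Massart (2000) give the bound $e^{-z^2/2}$.

Define
$$c_I^*=\frac{s_2}{s_1}\min\big\{\chi^2_\nu(\delta),\ \nu-\sqrt{2\nu}\big\},\qquad \delta_0(\nu)=\mathbb P\big[\chi^2_\nu\le\nu-\sqrt{2\nu}\big].$$

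**Corollary 3.2.**

1. *The threshold $c_I^*$ has type I error at most $\delta$.*
2. *If the $\delta$-quantile of $Q_{\boldsymbol\lambda^\flat}$ is at most $\mu-\sigma$, it is the largest threshold that is valid for all spectra with the given $s_1,s_2$. When $\nu$ is an integer and $\delta\le\delta_0(\nu)$, this threshold is $c_I^*$.*
3. *For $\delta\le e^{-1/4}$, the supremum over all $n$ and all spectra of the type I error of $c_I$ is $\Phi(-2\sqrt L)$.*

The function $\delta_0$ increases from $\delta_0(3)\approx0.092$ to $\Phi(-1)\approx0.159$. Hence the usual levels are covered once $\nu\ge3$. For $\nu\le2$, we have $\mu-\sigma\le0$, and the theorem gives no useful threshold.

### 3.2. Type II Errors

For the upper tail, the relevant summaries are the Frobenius and operator norms. The spectrum
$$\boldsymbol\lambda^\sharp=m\,\big(\underbrace{1,\dots,1}_{\lfloor\rho\rfloor},\sqrt{\rho-\lfloor\rho\rfloor}\big)$$
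has the same $s_2$ and $m$ as $\boldsymbol\lambda$.

**Theorem 3.3.** *For every spectrum and every $u\ge2+\sqrt{2\rho+4}$,*
$$\mathbb P[Q_{\boldsymbol\lambda}-\mathbb EQ_{\boldsymbol\lambda}\ge um]\ \le\ \mathbb P[Q_{\boldsymbol\lambda^\sharp}-\mathbb EQ_{\boldsymbol\lambda^\sharp}\ge um]\ \le\ \mathbb P[\chi^2_\rho\ge\rho+u].$$
*The last inequality is an equality when $\rho$ is an integer.*

Define
$$c_{II}^*=s_1'+m'\max\big\{\chi^2_{\rho'}(1-\delta)-\rho',\ 2+\sqrt{2\rho'+4}\big\},$$
$$\delta_1(\rho)=\mathbb P\big[\chi^2_\rho\ge\rho+2+\sqrt{2\rho+4}\big].$$

**Corollary 3.4.** *The threshold $c_{II}^*$ has type II error at most $\delta$. If $\rho'$ is an integer and $\delta\le\delta_1(\rho')$, no smaller offset from the mean is valid for all spectra with the given $s_2',m'$.*

For example, $\delta_1(1)\approx0.02$ and $\delta_1(15)\approx0.09$. Both new thresholds use only quantities that ADAGA already computes.

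### 3.3. Compatibility of the Thresholds

**Proposition 3.5.**

1. *ADAGA's thresholds are incompatible whenever $s_1\le8Lm$. In particular, they are incompatible for every spectrum if $n\le8L$.*
2. *Fix $\delta$ and a spectrum with $\nu>2$. Then $c_{II}^*\le c_I^*$ holds for $t\boldsymbol\lambda$, for all sufficiently large $t$.*
3. *Let $\mathbf V_0=\lambda\mathbf V_{new}$, with $\lambda>0$ fixed. Let $n^*$ be the smallest $n$ for which some test has both errors at most $\delta$. For all sufficiently small $\delta$, the new thresholds are compatible at $n=n^*$. As $\delta\to0$,*
$$n^*=(1+o(1))\frac{L}{C(\lambda)},\qquad C(\lambda)=\frac{v-1-\ln v}{2},\qquad v=\frac{\ln(1+\lambda)}{\lambda}.$$
*ADAGA's thresholds are compatible exactly when $n\ge8L(1+2/\lambda)^2$.*

For proportional covariances, the subwindow can thus be shortened by the asymptotic factor $8(1+2/\lambda)^2C(\lambda)$, and by no more. This factor tends to 2 as $\lambda\to0$, and grows like $4\ln\lambda$ as $\lambda\to\infty$.

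**Discussion of the Proofs** Differentiating a tail probability with respect to the eigenvalues produces the density of $Q$ plus independent exponential variables. This device comes from the work on fixed traces cited above, and the reduction to inflection points is Hallman's. Moving three weights while two symmetric functions stay fixed is also classical (Hoeffding, 1956).

The new step is Lemma B.1, which locates the inflection points. Adding an exponential at the *largest* scale makes the density convex up to $\mu-\sigma$. Adding one at the *smallest* scale makes it convex from $\mu+\sigma$ on. We then choose the moves so that the required exponential always appears.

## 4. Numerical Illustration

The values below come from standard χ² and normal tables. We report no simulations.

*Table 1. Distance of the type I threshold below the mean, in standard deviations. Smaller is better.*

| Threshold | $\delta=0.05$ | $\delta=0.01$ |
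|---|---|---|
| ADAGA | $\ge3.46$ | $\ge4.29$ |
| Laurent–Massart | 2.45 | 3.03 |
| Theorem 3.1, normal bound | 1.64 | 2.33 |
| $c_I^*$, $\nu=15$ | 1.41 | 1.78 |
| $c_I^*$, $\nu=5$ | 1.22 | 1.41 |

**ADAGA's Default Setting** Caldarelli et al. (2022) use $n=15$ and $\delta=0.6$. By Corollary 3.2, their type I error for fixed covariances is at most $\Phi(-1.43)\approx0.076$.

By Proposition 3.5, their test never runs at $n=15$ if $\delta\le e^{-15/8}\approx0.153$. With $\delta=0.05$ and $\mathbf V_0=\lambda\mathbf V_{new}$, the new thresholds are compatible once $1+\lambda\ge24.996/7.261\approx3.44$. Below this value, no test has both errors at most 0.05.

## 5. Conclusion

We have identified the worst spectra for both errors of the PoE test, in explicit tail regions. From one standard deviation below the mean onwards, Satterthwaite's approximation bounds the lower tail of every positive Gaussian quadratic form. The extremal problem closer to the mean remains open, as does calibration when the experts are fitted to the tested data.

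## A. Useful Facts on Gamma Sums

**Definition A.1.** A *gamma sum* is a finite sum $X=\sum_i\theta_iG_i$, with *scales* $\theta_i>0$ and independent unit-scale gamma variables $G_i$ of *shapes* $\alpha_i>0$. Terms with zero scale are dropped. We write
$$\mu=\sum_i\alpha_i\theta_i,\qquad\sigma^2=\sum_i\alpha_i\theta_i^2,\qquad A=\sum_i\alpha_i,$$
and let $F$ and $p$ be the distribution function and density of $X$.

The form $Q_{\boldsymbol\lambda}$ is the case $\alpha_i=1/2$, $\theta_i=2\lambda_i$. Throughout, $\xi,\xi_1,\xi_2,\dots$ are standard exponential variables, independent of everything else. We let $p_i$ be the density of $X+\theta_i\xi$.

Writing the convolution as an integral over the simplex gives, for $x>0$,
$$p(x)=\frac{x^{A-1}}{\Gamma(A)\prod_i\theta_i^{\alpha_i}}\ \mathbb E\exp\Big(-x\sum_iD_i/\theta_i\Big),\qquad \mathbf D\sim\mathrm{Dirichlet}(\boldsymbol\alpha).$$
Hence $p$ is positive on $(0,\infty)$, and equals $x^{A-1}$ times an entire function that is positive at 0. The density and its derivatives decay exponentially, and they are jointly continuous in $x>0$ and the positive scales. All densities are extended by zero to $x<0$.

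**Lemma A.2.** *The following identities hold for $x>0$.*

1. *If $q$ is the density of $X+\theta\xi$, then $q+\theta q'=p$.*
2. *$(x-\mu)\,p(x)=-\sum_i\alpha_i\theta_i^2\,p_i'(x)$.*
3. *$\partial F(x)/\partial\theta_i=-\alpha_i\,p_i(x)$.*
4. *Suppose $\alpha_1=\alpha_2=\alpha_3=\alpha$, and let $e_1,e_2,e_3$ be the elementary symmetric polynomials of $\theta_1,\theta_2,\theta_3$. Vary $e_3$ with $e_1,e_2$ fixed, over an interval on which the three scales stay real and positive. Then*
$$\partial F(x)/\partial e_3=-\alpha\,r''(x),$$
*where $r$ is the density of $X+\theta_1\xi_1+\theta_2\xi_2+\theta_3\xi_3$.*

*Proof.* The Laplace transform of $p$ is $\mathcal L(u)=\prod_i(1+\theta_iu)^{-\alpha_i}$, and that of $F$ is $\mathcal L(u)/u$. Adding $\theta\xi$ divides $\mathcal L$ by $1+\theta u$, which gives (1).

Computing $-\mathcal L'$ gives $xp=\sum_i\alpha_i\theta_ip_i$. Subtracting $\mu p$ and applying (1) gives (2).

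For (3) and (4), we have
$$\frac{\partial}{\partial\theta_i}\frac{\mathcal L}{u}=-\frac{\alpha_i\,\mathcal L}{1+\theta_iu},\qquad \frac{\partial}{\partial e_3}\frac{\mathcal L}{u}=-\frac{\alpha\,u^2\,\mathcal L}{1+e_1u+e_2u^2+e_3u^3}.$$
These are the transforms of $-\alpha_ip_i$ and $-\alpha r''$, since $r(0)=r'(0)=0$. Integrate over a compact interval of the parameter and use uniqueness of the Laplace transform. The integrands are continuous in the parameter, so the derivative formulas follow. □

The following result is needed only for the upper tail.

**Theorem A.3** (Kwaśnicki, 2020). *The density of a generalized gamma convolution, and in particular of a gamma sum, is weakly bell-shaped. That is, after convolution with any centered Gaussian density, its $j$-th derivative changes sign exactly $j$ times, for every $j$.*

For $j=2$, the signs of the smoothed second derivative must be $+,-,+$, because a positive function that vanishes at infinity cannot be concave on a half-line. Now let the Gaussian variance tend to zero. The smoothed second derivatives converge pointwise on $(0,\infty)$. Therefore, **the second derivative of a gamma sum density never takes the signs $-,+,-$ at three increasing positive points.**

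## B. Location of the Inflection Points

**Lemma B.1.** *Let $X$ be a gamma sum, let $\theta>0$, and let $q$ be the density of $X+\theta\xi$.*

*(a) If $\theta\ge\max_i\theta_i$, then $q''>0$ on $(0,\mu-\sigma)$. Moreover, for any independent gamma sum $R$, the density of $X+\theta\xi+R$ has a strictly positive second derivative on $(0,\mu-\sigma]$.*

*(b) If $\theta\le\min_i\theta_i$, then $q''\ge0$ on $[\mu+\sigma,\infty)$.*

*Proof.* We first derive two identities that hold at any zero of $q''$.

Let $r_i$ be the density of $X+\theta\xi_1+\theta_i\xi_2$. Lemma A.2(1) gives
$$p_i=r_i+\theta r_i',\qquad q=r_i+\theta_ir_i'.$$
Hence $p_i'-q'=(\theta-\theta_i)r_i''$ and $\theta_ir_i''=q'-r_i'$. Since $q$ is absolutely continuous on $\mathbb R$, we also have $r_i'(x)=\mathbb E\,q'(x-\theta_i\xi)$. Therefore,
$$p_i'(x)-q'(x)=\frac{\theta-\theta_i}{\theta_i}\Big(q'(x)-\mathbb E\,q'(x-\theta_i\xi)\Big).\tag{1}$$

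Let $x_0>0$ satisfy $q''(x_0)=0$, and set
$$y=x_0-\mu,\qquad s=q'(x_0),\qquad P=p(x_0)>0,\qquad d_i=p_i'(x_0)-s,\qquad w_i=\alpha_i\theta_i^2.$$
Note that $\sum_iw_i=\sigma^2$. Differentiating Lemma A.2(1) gives $p'(x_0)=s$, and then $\theta_ip_i''(x_0)=p'(x_0)-p_i'(x_0)=-d_i$. Evaluating Lemma A.2(2) and its derivative at $x_0$, we get
$$yP=-\sum_iw_i(s+d_i),\tag{2}$$
$$P+ys=\sum_iw_i\,d_i/\theta_i.\tag{3}$$

*Part (a).* We may assume $\mu>\sigma$. Cauchy–Schwarz gives $A\ge\mu^2/\sigma^2>1$. Near zero, $q$ is $x^A$ times a positive analytic function. Thus $q'(0+)=0$, and $q''>0$ near zero. Since $q$ is integrable, $q''$ has a first positive zero $x_0$.

Then $s>0$ is the maximum of $q'$ on $(-\infty,x_0]$. As $\theta\ge\theta_i$, Equation (1) yields $d_i\ge0$. Lemma A.2(1) also gives
$$\theta_i(s+d_i)=P-p_i(x_0)\le P,$$
so that $1/\theta_i\ge(s+d_i)/P$. We multiply (3) by $P$, insert this bound, and use (2):
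$$P^2+ysP\ \ge\ \sum_iw_i\,d_i(s+d_i)\ =\ \sum_iw_i(s+d_i)^2+ysP.$$
By Cauchy–Schwarz and (2) again,
$$P^2\ \ge\ \sum_iw_i(s+d_i)^2\ \ge\ \frac{y^2P^2}{\sigma^2}.$$
Hence $|y|\le\sigma$, and so $x_0\ge\mu-\sigma$. This proves the first claim.

Since $A>1$, the function $q'$ is absolutely continuous on $\mathbb R$. The density of $X+\theta\xi+R$ therefore has second derivative $\mathbb E\,q''(x-R)$. This is strictly positive for $0<x\le\mu-\sigma$, because $R$ has a positive density on $(0,\infty)$.

*Part (b).* The function $q'$ is positive near zero, is negative somewhere, and vanishes at infinity. It therefore attains its global minimum $s<0$ at some $x_0>0$, where $q''(x_0)=0$. At this point, both factors in (1) are nonpositive, so again $d_i\ge0$.

Multiplying (3) by $y$ and subtracting (2) gives
$$(y^2-\sigma^2)\,s=\sum_iw_i\,d_i\,(1+y/\theta_i).$$
If $y>\sigma$, the left side is negative and the right side is nonnegative. Thus $x_0\le\mu+\sigma$.

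The zeros of $q''$ are isolated, by analyticity. Since $x_0$ minimizes $q'$, the function $q''$ is negative just before $x_0$ and positive just after it. By the consequence of Theorem A.3, it cannot become negative again. □

## C. The Lower Tail

### C.1. The Extremal Scales

**Proposition C.1.** *Consider the sums of $N$ gamma variables with a common shape $\alpha$ and nonnegative scales, having a given mean $\mu>0$ and variance $\sigma^2$. Assume that this family is nonempty. For every $x\le\mu-\sigma$, the probability $F(x)$ is maximized by the scales*
$$(\underbrace{a,\dots,a}_{k},\beta a,0,\dots,0),$$
*where $k\ge1$, $\beta\in[0,1)$ and $a$ are uniquely determined by*
$$\frac{(k+\beta)^2}{k+\beta^2}=\frac{\mu^2}{\alpha\sigma^2},\qquad a=\frac{\mu}{\alpha(k+\beta)}.\tag{4}$$

*Proof.* For $x\le0$ all probabilities vanish, so let $x>0$. The admissible scales form a compact set. On this set, $F(x)$ is continuous, because convergence of the scales implies weak convergence to a continuous law. Take a maximizer, and let $\theta_1$ be its largest scale.

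Suppose that two positive scales are smaller than $\theta_1$, say $\theta_1>\theta_2\ge\theta_3>0$. For small $\varepsilon>0$, consider the cubic
$$(t-\theta_1)(t-\theta_2)(t-\theta_3)+\varepsilon.$$
It is negative at 0, positive at $\theta_2$, and negative at $(\theta_1+\theta_2)/2$. It therefore has three positive roots, which tend to $\theta_1,\theta_2,\theta_3$ as $\varepsilon\to0$.

Replacing the three scales by these roots preserves $e_1$ and $e_2$, and hence $\mu$ and $\sigma^2$. It lowers $e_3$ by $\varepsilon$.

Apply Lemma B.1(a) with $\theta=\theta_1$ and $R=\theta_2\xi_2+\theta_3\xi_3$. It shows that the density $r$ in Lemma A.2(4) has $r''(x)>0$ at the maximizer. By continuity, this persists for small $\varepsilon$. Lowering $e_3$ then strictly increases $F(x)$, a contradiction.

Thus at most one positive scale is smaller than the largest, which is the stated form. The two moment constraints give (4). The ratio $(k+\beta)^2/(k+\beta^2)$ increases strictly from $k$ to $k+1$ as $\beta$ goes from 0 to 1, so the solution is unique. □

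### C.2. Comparison with a Single Gamma Variable

Let $H_b$ be the distribution function of the standardized gamma variable of shape $b$. It is continuous in $b$.

**Proposition C.2.** *For every gamma sum and every $z\ge1$,*
$$\mathbb P[X\le\mu-z\sigma]\le H_{\mu^2/\sigma^2}(-z).$$
*Moreover, $H_b(-z)$ is nondecreasing in $b$, and is at most $\Phi(-z)$.*

*Proof.* First suppose that the shapes are rational. For arbitrarily small $\alpha$, we can then split every $G_i$ into independent gamma variables of the common shape $\alpha$. Proposition C.1 bounds the probability by that of the extremal sum.

As $\alpha\to0$, Equation (4) gives $\alpha k\to\mu^2/\sigma^2$ and $a\to\sigma^2/\mu$. The remaining term has mean $\alpha\beta a\to0$. The extremal sum therefore converges in law to the gamma variable with mean $\mu$ and variance $\sigma^2$. This proves the inequality for rational shapes. Real shapes follow by approximation, applied to the standardized variables.

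Next, apply the inequality to $X=G+(c/M)G'$, where $G$ has shape $b$, $G'$ has shape $M$, and $c>0$. As $M\to\infty$, the standardized $X$ converges in law to the standardized $G$, while $\mu^2/\sigma^2\to(b+c)^2/b$. Hence
$$H_b(-z)\le H_{(b+c)^2/b}(-z).$$
Since $c>0$ is arbitrary, this proves monotonicity. Letting $c\to\infty$ and using the central limit theorem gives the last claim. □

### C.3. Proof of Theorem 3.1

The first inequality is Proposition C.1 with $\alpha=1/2$, for which $\mu^2/(\alpha\sigma^2)=\nu$. The other two inequalities, and the monotonicity in $\nu$, follow from Proposition C.2 applied to $Q_{\boldsymbol\lambda^\flat}$. When $\nu$ is an integer, $Q_{\boldsymbol\lambda^\flat}$ has the law of $(s_2/s_1)\chi^2_\nu$, which gives the equality.

Now fix $0\le z<1$. The Edgeworth expansion (Feller, 1971, Chapter XVI) gives
$$\mathbb P\big[\chi^2_j\le j-z\sqrt{2j}\big]=\Phi(-z)+\frac{\sqrt2}{3\sqrt j}(1-z^2)\varphi(z)+o(j^{-1/2}).$$
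Fix an integer $j$ for which this exceeds $\Phi(-z)$. Consider the quadratic form $\chi^2_j+(c/M)\chi^2_M$, with independent terms.

As $M\to\infty$, its standardized law tends to that of $\chi_j^2$, and its parameter $\nu$ tends to $(j+c)^2/j$. For large $c$, the corresponding $\chi^2_\nu$ probability is arbitrarily close to $\Phi(-z)$. Taking first $c$ and then $M$ large gives the required spectrum. □

## D. The Upper Tail

**Proposition D.1.** *Let $X$ be a gamma sum with a common shape $\alpha$ and scales at most $\bar\theta$, and let*
$$t\ge\bar\theta+\sqrt{\sigma^2+\bar\theta^2}.$$
*Let $X^\sharp$ be the gamma sum with common shape $\alpha$ and variance $\sigma^2$ whose scales all equal $\bar\theta$, except for at most one smaller scale. Then*
$$\mathbb P[X-\mathbb EX\ge t]\le\mathbb P[X^\sharp-\mathbb EX^\sharp\ge t].$$

*Proof.* Write $T=1-F(\mu+t)$, and recall that $\mu$ depends on the scales. By Lemma A.2(3) and (1), with all densities evaluated at $\mu+t$,
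$$\frac{\partial T}{\partial\theta_i}=\alpha(p_i-p)=-\alpha\theta_i\,p_i',\qquad\text{so}\qquad\frac{\partial T}{\partial(\theta_i^2)}=-\frac\alpha2\,p_i'.$$

Suppose that at least two scales lie in $(0,\bar\theta)$. Let $\theta_2$ be the smallest positive scale, and let $\theta_1\in[\theta_2,\bar\theta)$ be another one. Increase $\theta_1^2$ and decrease $\theta_2^2$ at unit rate. This preserves the variance, and $\theta_2$ remains the smallest scale.

Let $r$ be the density of $X+\theta_1\xi_1+\theta_2\xi_2$. Since $p_1=r+\theta_2r'$ and $p_2=r+\theta_1r'$, the probability $T$ changes at the rate
$$-\frac\alpha2\,(p_1'-p_2')=\frac\alpha2\,(\theta_1-\theta_2)\,r''(\mu+t).$$

Apply Lemma B.1(b) to the gamma sum $X+\theta_1\xi_1$, with $\theta=\theta_2$. It gives $r''\ge0$ from the point $\mu+\theta_1+\sqrt{\sigma^2+\theta_1^2}$ onwards. This point is at most $\mu+t$, so $T$ does not decrease.

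Continue until $\theta_1=\bar\theta$ or $\theta_2=0$. The probability $T$ is continuous at that endpoint. Each such move reduces the number of scales in $(0,\bar\theta)$, so finitely many moves lead to $X^\sharp$. □

*Proof of Theorem 3.3.* Take $\alpha=1/2$, $\bar\theta=2m$ and $t=um$. Since $\sigma^2=2\rho m^2$, the condition on $t$ becomes $u\ge2+\sqrt{2\rho+4}$. Proposition D.1 gives the first inequality.

For the second, split the terms of $Q_{\boldsymbol\lambda^\sharp}$ into gamma variables of shape $\alpha=1/(2M)$, and apply Proposition D.1 again. As $M\to\infty$, the total shape at scale $2m$ tends to $\sigma^2/(4m^2)=\rho/2$, and the remaining term tends to zero. The limit is $m\chi^2_\rho$. When $\rho$ is an integer, this is already the law of $Q_{\boldsymbol\lambda^\sharp}$. □

## E. Consequences for the Test

*Proof of Corollary 3.2.* We have
$$\mu-z\sigma=\frac{s_2}{s_1}\big(\nu-z\sqrt{2\nu}\big).$$
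Hence $c_I^*=\mu-z\sigma$ for some $z\ge1$, and Theorem 3.1 proves (1).

For (2), the first inequality of Theorem 3.1 shows that the stated quantile is valid. Any larger threshold has error above $\delta$ at the spectrum $\boldsymbol\lambda^\flat$, whose density is positive on $(0,\infty)$. For integer $\nu$ and $\delta\le\delta_0(\nu)$, the quantile is $(s_2/s_1)\chi^2_\nu(\delta)=c_I^*$.

For (3), note that $c_I\le\mu-2\sqrt L\,\sigma$ and $2\sqrt L\ge1$. Theorem 3.1 then bounds the error by $\Phi(-2\sqrt L)$. For $n\ge8L$ equal eigenvalues, $c_I=\mu-2\sqrt L\,\sigma$, and the error tends to this bound as $n\to\infty$. □

*Proof of Corollary 3.4.* Validity is Theorem 3.3 applied to $\boldsymbol\lambda'$. Under the stated conditions, the offset is $m'(\chi^2_{\rho'}(1-\delta)-\rho')$. The spectrum with $\rho'$ entries equal to $m'$ has error exactly $\delta$ at this offset, and a larger error at every smaller one. □

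*Proof of Proposition 3.5.* If $s_1\le8Lm$, then $c_I\le0<c_{II}$. Since $s_1\le nm$, this proves (1).

For (2), the threshold $c_I^*$ is positive because $\nu>2$, and it is proportional to $t$. In contrast, $c_{II}^*$ stays bounded, because $s_1'\le n$, $m'\le1$ and $\rho'\in[1,n]$.

For (3), $Q$ has the law of $\lambda\chi^2_n$ under $H_0$, and that of $\frac{\lambda}{1+\lambda}\chi^2_n$ under $H_1$. By the Neyman–Pearson lemma, a test with both errors at most $\delta$ exists if and only if
$$\chi^2_n(1-\delta)\le(1+\lambda)\,\chi^2_n(\delta).\tag{5}$$

Here $\nu=\rho'=n$. Both $\delta_0(n)$ and $\delta_1(n)$ are positive for $n\ge3$ and tend to $\Phi(-1)$, so they are bounded away from zero. For small $\delta$, we therefore have $n^*\ge3$, and at $n=n^*$ both new thresholds are exact quantiles. Their compatibility is then precisely (5).

The large deviation rate of $\chi^2_n/n$ at $v$ is $(v-1-\ln v)/2$ (Chernoff, 1952). The two error exponents are equal when this rate takes the same value at $v$ and at $(1+\lambda)v$, that is, when $\lambda v=\ln(1+\lambda)$. The smallest achievable maximum of the two errors is thus $e^{-nC(\lambda)+o(n)}$, which gives the formula for $n^*$.

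Finally, part (1) excludes $n\le8L$ for ADAGA's thresholds. For larger $n$, the inequality $c_{II}\le c_I$ reads
$$\frac{n\lambda^2}{1+\lambda}\ \ge\ \sqrt{8Ln}\ \frac{\lambda(2+\lambda)}{1+\lambda},$$
which is equivalent to $n\ge8L(1+2/\lambda)^2$. □
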